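# Strong saddle points with constraints for vector-valued functions with closed level sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Gong proved that a continuous, properly quasi-convex–quasi-concave vector-valued function on compact convex sets has a strong saddle point under continuous constraints with closed convex values. We ask whether continuity of the function can be replaced by closedness of its lower and upper level sets. We show that it can if one strategy set is a polytope, if both have dimension at most two, or if the range space is finite-dimensional or is $\ell^p$ with its usual order. We then construct a counterexample with values in $L^p[0,1]$ on sets of dimensions three and two. As an application, for values in $L^p(\mu)$ with $\mu$ $\sigma$-finite, the strengthened theorem holds for all strategy sets of finite dimensions $d_1,d_2\geqslant1$ if and only if $\mu$ is purely atomic or $(d_1-1)(d_2-1)\leqslant1$.

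**Keywords** Strong saddle point · Strong vector quasi-equilibrium problem · Properly quasi-convex function · Closed level sets · Counterexample

## 1 Introduction and preliminaries

Let $E$ and $D$ be nonempty compact convex subsets of real locally convex Hausdorff spaces. Let $Z$ be a real topological vector space with a closed convex pointed cone $C$, and write $z_1\leqslant z_2$ when $z_2-z_1\in C$. Consider $S:E\times D\to2^E$, $T:E\times D\to2^D$ and $f:E\times D\to Z$. A *strong saddle point of $f$ with constraints* is a pair $(\bar x,\bar y)$ such that $\bar x\in S(\bar x,\bar y)$, $\bar y\in T(\bar x,\bar y)$ and

$$f(\bar x,y)\leqslant f(\bar x,\bar y)\leqslant f(x,\bar y)\quad\text{for all }x\in S(\bar x,\bar y),\ y\in T(\bar x,\bar y).$$

Following Ferro (1989), a function $h$ from a convex set to $Z$ is *properly quasi-convex* if every point $x$ of every segment $[x_1,x_2]$ satisfies $h(x)\leqslant h(x_1)$ or $h(x)\leqslant h(x_2)$. In that case $-h$ is *properly quasi-concave*. We use two assumptions.

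(H1) $S$ and $T$ are upper and lower semicontinuous, with nonempty closed convex values.

(H2) Each $f(\cdot,y)$ is properly quasi-convex, and each $f(x,\cdot)$ is properly quasi-concave.

Noor and Oettli (1994) studied symmetric quasi-equilibrium problems with two real payoffs, and Fu (2003) obtained weak solutions for vector payoffs. Gong (2007) obtained strong solutions and deduced the following result.

**Theorem 1.1** (Gong 2007, Theorem 4.1) *If* (H1) *and* (H2) *hold and $f$ is continuous, then $f$ has a strong saddle point with constraints.*

The conclusion and (H2) involve only the order of $Z$. Gong's characterization of proper quasi-convexity also uses only the order: it calls $h$ *lower semicontinuous* when all the sets $\{h\leqslant z\}$ are closed. This suggests the following replacement for continuity.

**Definition 1.1** *The function $f$ is level-continuous if $\{f\leqslant z\}$ and $\{f\geqslant z\}$ are closed in $E\times D$ for every $z\in Z$.*

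For real functions this is ordinary continuity, so the question of whether it suffices in Theorem 1.1 arises only for vector payoffs. Later existence theorems, such as those of Long et al. (2008) and Plubtieng and Sitthithakerngkiet (2011), allow more general data. Those known to us keep a continuity assumption formulated with neighborhoods in $Z$, or assume directly that the relevant inequality passes to limits.

In this paper, we will show that level-continuity suffices in four cases (Theorem 3.1) and fails in general (Theorem 3.2). The counterexample has the smallest possible dimensions. The two results determine all the dimensions and all the spaces $L^p(\mu)$, with $\mu$ $\sigma$-finite, for which it suffices (Theorem 4.1). We do not classify the individual pairs of sets in the remaining dimensions.

Several ideas come from earlier work. Level-continuity is continuity for the interval topology of Frink (1942), whose separation properties are known to depend on atoms (Northam 1953). The use of polytopes as neighborhoods goes back to Gale et al. (1968) and, for preferences, to Bergstrom et al. (1976); see also Uyanik et al. (2023). Mas-Colell (1977) showed that distinct convex preferences can have the same demand, and Bonatti and Franks (2003) used Cantor functions to construct distinct foliations with the same tangents. Lemma 2.3 adapts the latter device.

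Throughout, $a_+=\max\{a,0\}$, and $L^p$, $1\leqslant p\leqslant\infty$, is ordered almost everywhere. Replacing $f$ by $(y,x)\mapsto-f(x,y)$ exchanges the two players and preserves (H2) and level-continuity. We refer to this as *symmetry*.

## 2 Properly quasi-convex functions with closed level sets

In this section, we prove two lemmas for the existence theorem and one for the counterexample. The first is implicit in Gong's proof.

**Lemma 2.1** *A lower semicontinuous, properly quasi-convex function $h$ on a nonempty compact convex set has a least value. The set on which it is attained is closed and convex.*

*Proof* By Gong (2007, Lemma 2.1), the sets $\{h\leqslant z\}$ are convex, and any two values of $h$ have a common lower bound that is a value of $h$. Hence the nonempty closed convex sets $\{h\leqslant h(u)\}$ are directed downward. By compactness their intersection is nonempty. □

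We call a convex set *polyhedral at* a point if that point has arbitrarily small relative neighborhoods that are polytopes.

**Lemma 2.2** *Assume that $f$ is level-continuous and satisfies* (H2). *Let $(x_i,u_i,y_i)\to(x,u,y)$ be a net in $E\times E\times D$ with $f(x_i,y_i)\leqslant f(u_i,y_i)$. If $E$ is polyhedral at $u$, or $D$ is polyhedral at $y$, then $f(x,y)\leqslant f(u,y)$.*

*Proof* By induction on the number of vertices, each value of a properly quasi-convex function on a polytope is at most its value at some vertex.

Suppose that $E$ is polyhedral at $u$. Let $U\subset E$ be a polytope neighborhood of $u$, and $V\subset D$ a closed convex neighborhood of $y$. For each vertex $w$ of $U$, Lemma 2.1 gives a point $y_w$ at which $f(w,\cdot)$ takes its greatest value on $V$. Eventually

$$f(x_i,y_i)\leqslant f(u_i,y_i)\leqslant f(w,y_i)\leqslant f(w,y_w)$$

for some vertex $w$ depending on $i$. The finite union of the sets $\{f\leqslant f(w,y_w)\}$ is closed, so it contains $(x,y)$. Thus the closed set $\{f\geqslant f(x,y)\}$ meets $U\times V$. Since $U\times V$ is arbitrarily small, this set contains $(u,y)$.

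Suppose that $D$ is polyhedral at $y$. Take a closed convex neighborhood $U$ of $x$ and a polytope neighborhood $V$ of $y$. For each vertex $w$ of $V$, let $f(x_w,w)$ be the least value of $f(\cdot,w)$ on $U$. Eventually

$$f(u_i,y_i)\geqslant f(x_i,y_i)\geqslant f(x_i,w)\geqslant f(x_w,w)$$

for some vertex $w$. As before, the closed set $\{f\leqslant f(u,y)\}$ meets $U\times V$, and hence contains $(x,y)$. □

For the next lemma, put

$$D_0=\{(t,r):0\leqslant t\leqslant1,\ t^2/2\leqslant r\leqslant1\},\qquad E_0=[0,1]\times D_0.$$

Points of $E_0$ are written $x=(s,t,r)$. For $n\geqslant1$, let

$$P(t)=(t,t^2/2),\qquad I_n=\left[\tfrac1{n+1},\tfrac1n\right],\qquad J_n=\left[\tfrac1{n+4/3},\tfrac1{n-1/3}\right].$$

The interval $I_n$ lies in the interior of $J_n$, and $J_n\cap J_j=\emptyset$ when $|n-j|\geqslant2$.

**Lemma 2.3** *There are continuous functions $b:E_0\to[0,2]$ and $m_n:E_0\to[0,1]$, $n\geqslant1$, such that*

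(i) *$b$ is quasi-convex and $s\leqslant b(s,t,r)\leqslant s+t$;*

(ii) *$m_n(s,t,r)=0$ for $t\notin J_n$, and $m_n=1$ on a relatively open set $U_n\supset[0,1]\times P(I_n)$;*

(iii) *along every oriented segment on which $b$ is nondecreasing, every $m_n$ is nondecreasing.*

*Proof* (I) *A function that is stationary on Cantor sets.* Let $\Gamma\subset[1,2]$ be the translated Cantor set. Its Cantor function $\varphi:\mathbb R\to[0,1]$ is continuous, nondecreasing and locally constant off $\Gamma$. It equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

Choose a smooth function $\eta\geqslant0$ with zero set $\Gamma$ and $\eta(0)=1$. Choose smooth functions $\chi_n\geqslant0$ supported in $J_n$, with $t\chi_n(t)>4$ on $I_n$. For $t>0$ and $v\in\mathbb R$, define

$$\rho(t,v)=\prod_{n\geqslant1}\eta(v\chi_n(t)),\qquad q(t,v)=\frac{\int_{t/2}^v\rho(t,w)\,dw}{\int_{t/2}^t\rho(t,w)\,dw}.$$

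Locally, all but finitely many factors equal $1$. The zero set of $\rho(t,\cdot)$ is nowhere dense. Hence $q$ is smooth and strictly increasing in $v$, with $q(t,t/2)=0$ and $q(t,t)=1$.

(II) *A family of convex surfaces.* Choose a smooth function $N$ on $(0,\infty)$ with

$$N(t)\geqslant1+\max_{-1\leqslant v\leqslant2}|q_{vv}(t,v)|.$$

For $a\in[0,2]$ and $s\in[0,1]$, put $G(s,t)=\exp\{N(t)(s-q(t,a-s))\}-1$. Since $q_v\geqslant0$,

$$G_{ss}=(G+1)\big(N^2(1+q_v)^2-Nq_{vv}\big)>0.$$

Choose a continuous function $M(t)\geqslant1$ such that, for all these $a$ and $s$, we have $G_{ss}\geqslant1/M$, and $G$ and its first and second derivatives are bounded in absolute value by $M$.

Choose a smooth function $\delta>0$ on $(0,\infty)$ with $\delta,|\delta'|,|\delta''|\leqslant\kappa:=1/(5M^2)$. A locally finite sum of bump functions with sufficiently small positive coefficients has this property. Set

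$$R(s,t,v)=\frac{t^2}2+\delta(t)^2\left(e^{N(t)(s-q(t,v))}-1\right),\qquad R^a(s,t)=R(s,t,a-s).$$

Then $R^a=t^2/2+\delta^2G$, so

$$R^a_{ss}\geqslant\delta^2/M,\qquad |R^a_{st}|\leqslant3\delta\kappa M,\qquad R^a_{tt}\geqslant1-9\kappa^2M.$$

The Hessian determinant is at least $(\delta^2/M)(1-9\kappa^2M-9\kappa^2M^3)>0$. Thus $R^a$ has a positive definite Hessian on $[0,1]\times(0,1]$.

(III) *Definition of the functions, and proof of* (i) *and* (ii). The function $R$ is strictly decreasing in $v$, and $R(s,t,t)\leqslant t^2/2$. For $x=(s,t,r)\in E_0$ with $t>0$, define

$$v(x)=\min\{v\geqslant0:R(s,t,v)\leqslant r\},$$

and put $v(x)=0$ when $t=0$. Strict monotonicity gives continuity of $v(x)$ where $t>0$, and the bounds $0\leqslant v(x)\leqslant t$ give continuity where $t=0$. Define

$$b(x)=s+v(x),\qquad m_n(x)=\varphi(v(x)\chi_n(t)).$$

On $E_0\cap\{t>0\}$, the inequality $b\leqslant a$ is equivalent to the two convex conditions $s\leqslant a$ and $R^a(s,t)\leqslant r$. So $b$ is quasi-convex there, and on $E_0$ by continuity. This proves (i).

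If $t\in I_n$ and $r=t^2/2$, then $q(t,v(x))\geqslant s\geq0$, so $v(x)\geqslant t/2$. Hence (ii) holds with $U_n=\{x:v(x)\chi_n(t)>2\}$.

(IV) *Proof of* (iii). Let $b$ be nondecreasing along a nondegenerate segment $x_\lambda=(s_\lambda,t_\lambda,r_\lambda)$, parametrized affinely by $\lambda\geqslant0$. It suffices to prove $m_n(x_\lambda)\geqslant m_n(x_0)$ for all small $\lambda>0$. Indeed, a continuous function with this property at every starting point is nondecreasing.

Put $v_0=v(x_0)$ and $a=b(x_0)$. If $v_0\chi_n(t_0)\notin\Gamma$, then $m_n$ is constant near $x_0$. Otherwise $t_0$, $v_0$ and $\chi_n(t_0)$ are positive, and $\rho(t_0,v_0)=0$. In particular, $r=R(s,t,v(x))$ near $x_0$.

Since $v(x_\lambda)\geqslant a-s_\lambda$, the smooth function

$$\psi(\lambda)=R^a(s_\lambda,t_\lambda)-r_\lambda$$

vanishes at $0$ and is nonnegative for small $\lambda>0$. Thus $\psi'(0)\geqslant0$. If $(s_\lambda,t_\lambda)$ is not constant, then $\psi''(0)>0$ by (II). If it is constant, then $\psi$ is linear and nonzero. In both cases, for some $k>0$,

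$$\psi(\lambda)\geqslant k\lambda^2\quad\text{for small }\lambda>0.\tag{2.1}$$

The smooth nonnegative function $\rho$ vanishes together with its gradient at $(t_0,v_0)$. Since $R_v$ is a smooth multiple of $\rho$, we have $R_v=O(|t-t_0|^2+|v-v_0|^2)$. Also $a-s_\lambda=v_0+O(\lambda)$. Therefore, for each fixed $L>0$,

$$R(s_\lambda,t_\lambda,v_0+L\lambda)-r_\lambda=\psi(\lambda)+O(\lambda^3).$$

By (2.1) this is positive for small $\lambda>0$, which means that $v(x_\lambda)>v_0+L\lambda$. Choose $L$ so large that $(v_0+L\lambda)\chi_n(t_\lambda)$ has a positive derivative at $0$. Then $v(x_\lambda)\chi_n(t_\lambda)>v_0\chi_n(t_0)$ for small $\lambda>0$, and the claim follows. □

## 3 Main results

In this section, we first extend Theorem 1.1 and then show where the extension stops.

**Theorem 3.1** *Assume that* (H1) *and* (H2) *hold, that $f$ is level-continuous, and that one of the following conditions is satisfied:*

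(i) *$E$ or $D$ is a polytope;*

(ii) *$E$ and $D$ both have dimension at most two;*

(iii) *$Z$ is finite-dimensional;*

(iv) *as an ordered vector space, $Z$ is a subspace of some $\mathbb R^I$ that contains the unit vectors, with the coordinatewise order.*

*Then $f$ has a strong saddle point with constraints.*

*Proof* (I) *Cases* (i) *and* (ii). A polytope is polyhedral at all its points. A convex set of dimension at most two is polyhedral at each non-extreme point, since such a point lies in its relative interior or inside a boundary segment.

Let $A(x,y)$ be the set on which $f(\cdot,y)$ takes its least value over $S(x,y)$. Let $B(x,y)$ be the set on which $f(x,\cdot)$ takes its greatest value over $T(x,y)$. Both are nonempty and convex by Lemma 2.1.

Suppose that $(x_i,y_i,v_i)\to(x,y,v)$ with $v_i\in A(x_i,y_i)$. Then $v\in S(x,y)$ by (H1). Take $u\in S(x,y)$ with $u\ne v$, and a point $w$ of the open segment $(v,u)$. Along a subnet there are $w_i\in S(x_i,y_i)$ with $w_i\to w$, and they satisfy $f(v_i,y_i)\leqslant f(w_i,y_i)$.

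Since $w$ is not extreme, either $E$ is polyhedral at $w$ or $D$ is polyhedral at $y$. Lemma 2.2 gives $f(v,y)\leqslant f(w,y)$. Letting $w\to u$ in the closed set $\{f\geqslant f(v,y)\}$, we obtain $f(v,y)\leqslant f(u,y)$.

Thus $A$ has a closed graph, and so does $B$ by symmetry. The Kakutani–Fan–Glicksberg theorem (Glicksberg 1952) gives a fixed point of $A\times B$, which is the required saddle point.

(II) *Case* (iii). We show that $f$ is continuous, so that Theorem 1.1 applies. Let $\underline f(y)$ be the least value of $f(\cdot,y)$ on $E$, and $\overline f(x)$ the greatest value of $f(x,\cdot)$ on $D$. Their existence shows that all differences of values of $f$ lie in $C-C$. After translating $f$ and replacing $Z$ by $C-C$, we may assume that $C$ has an interior point $e$.

Fix $y_0\in D$ and put $z_0=\underline f(y_0)$, so that $\overline f\geqslant z_0$. If $\overline f$ is unbounded, there are points $x_k$ with

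$$\overline f(x_k)=z_0+\lambda_kc_k,\qquad\lambda_k\to\infty,\qquad c_k\in C,\qquad c_k\to c\in C\setminus\{0\}.$$

For each $\lambda>0$, eventually $\overline f(x_k)\geqslant z_0+\lambda c_k\geqslant z_0+\lambda c-e$. The nested compact sets $\{f\geqslant z_0+\lambda c-e\}$ therefore have a common point. Dividing the inequality at that point by $\lambda$ and letting $\lambda\to\infty$ gives $-c\in C$, a contradiction.

So $\overline f$ is bounded, and $\underline f$ is bounded by symmetry. Hence the range of $f$ lies in an order interval, which is compact. If $(x_i,y_i)\to(x,y)$ and $f(x_i,y_i)\to z$, level-continuity gives $z-\varepsilon e\leqslant f(x,y)\leqslant z+\varepsilon e$ for all $\varepsilon>0$. Thus $f(x,y)=z$, and $f$ is continuous.

(III) *Case* (iv). It suffices to show that every coordinate $f_j$ is continuous, since Theorem 1.1 then applies in $\mathbb R^I$ with the product topology. By symmetry, we need only prove upper semicontinuity.

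Let $(x_i,y_i)\to(x,y)$ with $f_j(x_i,y_i)\geqslant c$. For $z\in Z$, let $z^c\in Z$ be obtained by replacing the $j$th coordinate of $z$ by $c$. Let $V$ be a closed convex neighborhood of $y$ in $D$, and let $f(x_i,y_i')$ be the greatest value of $f(x_i,\cdot)$ on $V$.

This value is at least $f(x_i,y)\geqslant\underline f(y)$, and eventually its $j$th coordinate is at least $c$. So eventually $f(x_i,y_i')\geqslant\underline f(y)^c$. By level-continuity, a cluster point $y'\in V$ of $(y_i')$ satisfies $f_j(x,y')\geqslant c$.

Consequently the greatest value of $f(x,\cdot)$ on $V$ is at least $f(x,y)^c$. The closed set $\{f\geqslant f(x,y)^c\}$ thus meets $\{x\}\times V$ for every $V$. It therefore contains $(x,y)$, which gives $f_j(x,y)\geqslant c$. □

**Theorem 3.2** *Let $Z=L^p(\Omega)$, where $\Omega$ is an atomless probability space and $1\leqslant p\leqslant\infty$. Take $E=E_0\subset\mathbb R^3$, $D=D_0\subset\mathbb R^2$ and, for $x=(s,t,r)$,*

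$$S(x,y)=[0,1]\times\{y\},\qquad T(x,y)=\{P((1-2s)_+)\}.$$

*Then* (H1) *holds, and there is a function $f:E\times D\to Z$ such that*

(i) *$f$ is level-continuous, is bounded in $L^\infty$, and satisfies* (H2);

(ii) *whenever $x\in S(x,y)$ and $y\in T(x,y)$, some $u\in S(x,y)$ satisfies $f(u,y)\leqslant f(x,y)-\frac12$ almost surely.*

*In particular, $f$ has no strong saddle point with constraints.*

*Proof* Condition (H1) is clear. We will make $f(\cdot,P(\tau))$ decrease along $[0,1]\times\{P(\tau)\}$ for every $\tau>0$, and increase along it for $\tau=0$. Independent random terms will keep the level sets closed in spite of this jump.

(I) *Construction.* Take $b$, $m_n$ and $U_n$ from Lemma 2.3, and put $m_n=0$ for $n\leqslant0$. The affine functions

$$d_\theta(x)=r-\theta t+\theta^2/2=(r-t^2/2)+(t-\theta)^2/2$$

are nonnegative on $E$. For a constant $L_n>0$, let

$$c_n(x)=\max_{\theta\in I_n}\big(3-s-L_nd_\theta(x)\big)_+.$$

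This function is continuous and convex, and $0\leqslant c_n\leqslant3-s$. It equals $3-s$ on $[0,1]\times P(I_n)$, and its support shrinks to that compact set as $L_n\to\infty$. Fix $L_n$ so that $\operatorname{supp}c_n\subset U_n$.

Put $\beta_n(y)=m_n(0,y)$. For $n\geqslant1$, define

$$\alpha_n=\max\{m_{n-1},m_n,m_{n+1}\},\qquad\gamma_n=(2\beta_n-1)_+,\qquad\pi_n=(1-2\beta_{n-2}-2\beta_{n+2})_+.$$

These continuous functions take values in $[0,1]$, and $c_n\leqslant3\alpha_n$. At any point, at most four of the $\alpha_n$ and at most two of the $\gamma_n$ are nonzero. Since $J_n\cap J_{n+2}=\emptyset$,

$$\gamma_n(y)>0\quad\Longrightarrow\quad\pi_n(y)=1,\ \text{ and }\ \pi_j(y)=0\text{ for }|j-n|=2.\tag{3.1}$$

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent random variables on $\Omega$, each equal to $0$ or $1$ with probability $1/2$. Define

$$F(x,y)=\max\Big\{b(x),\ \max_{n\geqslant1}\gamma_n(y)c_n(x)\Big\},\tag{3.2}$$

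$$f(x,y)=F(x,y)+3\sum_{n\geqslant1}\Big[\varepsilon_n\,\alpha_n(x)\pi_n(y)(1-\gamma_n(y))-(1-\varepsilon_n)\gamma_n(y)\Big].\tag{3.3}$$

At most six terms are nonzero at each point, so $f$ is bounded in $L^\infty$.

(II) *$f(\cdot,y)$ is properly quasi-convex.* Fix $y$. We first observe that

$$\gamma_j(y)>0\ \text{ and }\ \pi_n(y)>0\quad\Longrightarrow\quad\alpha_n\text{ is constant on }U_j.\tag{3.4}$$

Indeed, (3.1) excludes $|n-j|=2$. On $U_j$ we have $\alpha_n=1$ if $|n-j|\leqslant1$, and $\alpha_n=0$ if $|n-j|\geqslant3$.

The real function $F(\cdot,y)$ is continuous and quasi-convex. It equals $b$ outside the closed set $Q=\bigcup_{\gamma_j(y)>0}\operatorname{supp}c_j$. Consider an oriented segment along which $F(\cdot,y)$ is nondecreasing, and an index $n$ with $\pi_n(y)>0$.

Near a point of $Q$, the function $\alpha_n$ is constant by (3.4). Near any other point of the segment, $b$ is nondecreasing, and so is $\alpha_n$ by Lemma 2.3(iii). Hence $\alpha_n$ is nondecreasing along the whole segment. By (3.3), so is $f(\cdot,y)$.

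Now split any segment at a minimum point of $F(\cdot,y)$. From that point toward either endpoint, $F(\cdot,y)$ is nondecreasing, and hence so is $f(\cdot,y)$. This proves the claim.

(III) *$f(x,\cdot)$ is properly quasi-concave.* Split a segment of $D$ at a minimum point of $b(0,\cdot)$. By Lemma 2.3, for each $y$ on the segment there is an endpoint $y'$ with $\beta_n(y)\leqslant\beta_n(y')$ for all $n$. It suffices to show that $f(x,y')\leqslant f(x,y)$.

Put $\Delta_n=\gamma_n(y')-\gamma_n(y)\geqslant0$. From (3.2),

$$F(x,y')-F(x,y)\leqslant3\sum_n\alpha_n(x)\Delta_n.\tag{3.5}$$

When $y$ is replaced by $y'$, the $n$th bracket in (3.3) decreases by at least $\alpha_n(x)\Delta_n$. There are three cases.

- If $\varepsilon_n=0$, it decreases by $\Delta_n$.
- If $\varepsilon_n=1$ and $\gamma_n(y')>0$, then $\pi_n(y)\geqslant\pi_n(y')=1$ by (3.1), so it decreases by exactly $\alpha_n(x)\Delta_n$.
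- If $\varepsilon_n=1$ and $\gamma_n(y')=0$, then $\Delta_n=0$, and it does not increase because $\pi_n(y')\leqslant\pi_n(y)$.

Together with (3.5), this proves the claim.

(IV) *$f$ is level-continuous.* Let $(x_k,y_k)\to(x,y)$. By Lemma 2.3(ii), there is an $n_0$ such that, for each $n>n_0$, the function $\alpha_n$ vanishes near $x$ and $\gamma_n$ vanishes near $y$. The neighborhoods may depend on $n$.

Define $\tilde F$ and $\tilde f$ by (3.2) and (3.3), using only the indices $n\leqslant n_0$. Then $\tilde f(x,y)=f(x,y)$, and $\tilde f(\cdot,\cdot)(\omega)$ is continuous for each $\omega\in\Omega$. Moreover,

$$\tilde F\leqslant F\leqslant\tilde F+3\sum_{n>n_0}\gamma_n.$$

Let $K_k=\{n>n_0:\alpha_n(x_k)>0\text{ or }\gamma_n(y_k)>0\}$. It follows that

$$f(x_k,y_k)\geqslant\tilde f(x_k,y_k)\quad\text{on the event }\{\varepsilon_n=1\text{ for all }n\in K_k\},\tag{3.6}$$

$$f(x_k,y_k)\leqslant\tilde f(x_k,y_k)\quad\text{on the event }\{\varepsilon_n=0\text{ for all }n\in K_k\}.\tag{3.7}$$

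Each $K_k$ has at most six elements, and each $n$ belongs to only finitely many $K_k$. Passing to a subsequence, we may assume that these sets are pairwise disjoint. The events in (3.6) are then independent and have probability at least $2^{-6}$. By the Borel–Cantelli lemma, almost surely infinitely many of them occur. The same holds for (3.7). Hence, almost surely,

$$\liminf_kf(x_k,y_k)\leqslant f(x,y)\leqslant\limsup_kf(x_k,y_k).$$

If $f(x_k,y_k)\leqslant z$ for all $k$, the right inequality gives $f(x,y)\leqslant z$. The left inequality shows in the same way that $\{f\geqslant z\}$ is closed.

(V) *Proof of* (ii). A feasible pair has the form $x=(s,y)$, $y=P(\tau)$, with $\tau=(1-2s)_+$.

If $s\geqslant1/2$, then $\tau=0$, and $f((\sigma,y),y)=\sigma$ for $\sigma\in[0,1]$. Take $u=(0,y)$.

If $s<1/2$, then $\tau\in I_j$ for some $j$. Thus $\gamma_j(y)=1$ and $S(x,y)\subset U_j$. Since $b\leqslant2$, we have $F((\sigma,y),y)=3-\sigma$. By (3.4), the sum in (3.3) does not depend on $\sigma$. Taking $u=(1,y)$ lowers $f$ by $1-s>1/2$. □

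For $p=\infty$ the cone has interior points, and (ii) shows that the problem with payoffs $f$ and $-f$ does not even have a weak solution in the sense of Fu (2003).

The construction also shows that Theorem 3.1 covers functions excluded from Theorem 1.1. The restriction of $f$ to $E_0\times\{P(0)\}$ falls under case (i). Its expectation $b+\frac32\sum_n\alpha_n$ is discontinuous at every point $(s,P(0))$, so this restriction is not even weakly continuous.

## 4 Application

In this section, we combine the two theorems for payoffs with values in Lebesgue spaces.

**Theorem 4.1** *Let $\mu$ be a $\sigma$-finite measure, let $1\leqslant p\leqslant\infty$, and let $d_1,d_2$ be positive integers. The following statements are equivalent.*

(i) *Whenever $\dim E=d_1$, $\dim D=d_2$ and* (H1) *holds, every level-continuous $f:E\times D\to L^p(\mu)$ satisfying* (H2) *has a strong saddle point with constraints.*

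(ii) *The measure $\mu$ is purely atomic, or $(d_1-1)(d_2-1)\leqslant1$.*

*Proof* If $\mu$ is purely atomic, Theorem 3.1(iv) applies. If $(d_1-1)(d_2-1)\leqslant1$, then one set is a segment or both are two-dimensional, so Theorem 3.1(i) or (ii) applies.

Suppose that (ii) fails. By symmetry, we may assume that $d_1\geqslant3$ and $d_2\geqslant2$. There is a set $\Omega$ of finite positive measure on which $\mu$ is atomless. Normalize the measure on $\Omega$, take the function from Theorem 3.2, and extend its values by zero outside $\Omega$. Each level set of the extension is empty or is a level set of the original function.

Put $E=E_0\times[0,1]^{d_1-3}$ and $D=D_0\times[0,1]^{d_2-2}$. Compose the data with the projections onto $E_0$ and $D_0$, and multiply the constraint sets by the corresponding cubes. All the assumptions in (i) are preserved. A saddle point would project to a saddle point of the problem in Theorem 3.2, which is impossible. □

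Finally, the zero-sum structure is essential in Theorem 3.1. Gong (2007, Theorem 3.1) treats two continuous payoffs $f$ and $g$, properly quasi-convex in $x$ and $y$ respectively, and finds a feasible pair at which both players attain their least values. That theorem does not extend to level-continuous payoffs, even on a square with constant constraints.

*Example 4.1* Let $E=D=[0,1]$, $S\equiv E$, $T\equiv D$, $Z=\mathbb R^2$ and $C=\mathbb R^2_+$. Put

$$f(x,0)=(x,x),\qquad f(x,y)=(1/y-x,\ -1/y-x)\quad(y>0),\qquad g(x,y)=|x+y-1|\,(1,1).$$

The part of any lower or upper level set of $f$ on which $y>0$ is bounded away from $y=0$. Hence $f$ is level-continuous. It is monotone in $x$, and so properly quasi-convex in $x$. The function $g$ is continuous and properly quasi-convex in $y$.

The first player must choose $x=0$ when $y=0$, and $x=1$ when $y>0$. The second must choose $y=1-x$. No pair meets both requirements.
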